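\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ro}{\mathbb{R}^3_0}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}

\title{Robust indeterminacy in continuous-time finite state mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that finiteness of the set of solutions is not a generic property of continuous-time mean field games with a finite horizon and finitely many states and actions. We work with games that have three states, three actions, smooth data, separable rewards, and transition rates independent of the distribution of players. For every horizon, we find an open set of such games and an open set of initial distributions for which the set of solutions contains a Hilbert cube and the maximal value multifunction takes uncountable values. For the perfect foresight dynamics generated by a $3\times3$ payoff matrix close to the identity, we obtain a dichotomy. If the matrix is potential, there are finitely many solutions for almost every initial distribution and shift of the terminal payoff. If it is not potential and the terminal payoff is close to the running one, the set of solutions is infinite-dimensional for all initial distributions near the completely mixed equilibrium. The solutions are assembled from bursts, which leave a mixed equilibrium and return to it in finite time after infinitely many changes of the optimal action.

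\smallskip
\noindent\textbf{MSC:} 49N80, 91A16, 91A22, 34A36, 60J27.
\end{abstract}

\section{Introduction}
Mean field games, introduced by Lasry and Lions~\cite{LL} and by Huang, Malham\'e and Caines~\cite{HMC}, describe equilibria in large populations of small players. We consider games in which each player steers a continuous-time Markov chain with finitely many states~\cite{GMS} by choosing among finitely many actions~\cite{DGG}. A basic example is the perfect foresight dynamics of Matsui and Matsuyama~\cite{MM} (see also~\cite{HS}), where the players of a matrix game revise their strategies at Poisson times.

Without monotonicity, a mean field game may have several solutions~\cite{BF},~\cite{BZ},~\cite{CDFP},~\cite{HL}. Averboukh~\cite{Av} described their dependence on the initial distribution by the maximal value multifunction, which collects the values of all solutions. He characterized it as a section of a backward attainability set, allowing Hamiltonians that are not smooth. Dynamic programming principles for such multifunctions were studied by Iseri and Zhang~\cite{IZ} and by Averboukh and Mayorga~\cite{AM}.

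These results do not say how large the multifunction is for a typical game. One expects it to have finite values. Generic finite games have finitely many equilibria~\cite{Ha}, and generic finite discounted stochastic games have finitely many stationary Markov equilibria~\cite{DE},~\cite{HaLa}. If the mean field game system and the terminal payoff are continuously differentiable, then the initial distribution is a $C^1$ function of the terminal one, and Sard's theorem gives finiteness for almost every initial distribution. Open sets of economies with a continuum of equilibria are known, but they are usually associated with an infinite horizon~\cite{KL}. The closest genericity results for mean field games are due to Neumann~\cite{Ne}, who proved that all stationary equilibria of a generic game with finitely many states and actions are essential, and to Bressan and Nguyen~\cite{BN}, who constructed open sets of first order games with several solutions.

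We prove that the expectation is wrong for finite action sets. There is an open set of separable games with three states and three actions whose solutions form an infinite-dimensional set, for an open set of initial distributions (Theorem~\ref{th:open}). The horizon is finite and may be arbitrarily short. The values of these solutions include a continuum of Pareto ranked vectors. The effect occurs near a standard example: among the games close to the pure coordination game with three strategies, it is present in every game that is not potential, whereas the potential ones satisfy a generic finiteness theorem (Theorem~\ref{th:dichotomy}).

The mechanism is the following. Near a point where three actions are equally good, the mean field game system looks like a particle in a piecewise constant force field. In a potential game the energy of the particle is conserved. Otherwise, the particle gains energy when it winds around the point in one direction and loses energy in the other. We construct trajectories that spiral out of the point, reverse the direction of winding, and spiral back. Such a burst takes a finite time, and its size and position in time can be chosen freely.

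Accumulation of switchings is known in optimal control as the Fuller phenomenon. We borrow from that theory the rescaling of the map between successive switchings~\cite{Ku},~\cite{ZB}. Hildebrand, Lokutsievskiy and Zelikin~\cite{HLZ} found stable chaotic chattering where three switching surfaces of a Hamiltonian system meet. Their singularity is of higher order than ours, and our bursts rely on the failure of the Hamiltonian structure. Recurrent loss of uniqueness at a different singularity of discontinuous systems was described by Jeffrey~\cite{Je}. Our unperturbed model is an unfolding of the wedge billiard of Lehtihet and Miller~\cite{LM}, whose hyperbolicity for wide wedges was proved by Wojtkowski~\cite{Wo}. The hyperbolicity that we need is verified directly.

Section~\ref{sect:setting} contains the definitions and the main theorems. In Section~\ref{sect:reduction}, the mean field game system is reduced to a relay system. Bursts are constructed in Section~\ref{sect:bursts}. In Section~\ref{sect:dependence}, we satisfy the boundary conditions and prove the indeterminacy results. Potential games are treated in the Appendix.

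\section{Problem setting}\label{sect:setting}
\subsection{Mean field game system and value multifunction}
The state space and the action set $U$ are both equal to $\{1,2,3\}$. We write $e^1,e^2,e^3$ for the coordinate vectors and $\Sigma\subset\R^3$ for the simplex of probability vectors. Put $\one\triangleq e^1+e^2+e^3$ and $\bar m\triangleq\one/3$. The plane of vectors with zero sum is denoted by $\Ro$, and $\Pi$ is the orthogonal projection onto it.

A player who is in the state $i$ and uses the action $u$ jumps to $j\neq i$ at the rate $Q_{i,j}(t,u)\geq0$. The diagonal entries are chosen so that $Q_i(t,u)\triangleq(Q_{i,j}(t,u))_{j=1}^3$ lies in $\Ro$. Given the flow $m(\cdot)$ of distributions of all players, a player with the trajectory $X(\cdot)$ maximizes
\[
\mathbb E\Bigl[\sigma_{X(T)}(m(T))+\int_0^T\bigl(c_{X(t)}(t,u(t))+f_{X(t)}(t,m(t))\bigr)dt\Bigr].
\]
We call such games \emph{separable}. Let $\mathcal G$ be the set of all data $(Q,c,f,\sigma)$ with $Q,c\in C^3$, $f\in C^2$ and $\sigma\in C^1$, endowed with the distance given by these norms. The Hamiltonian is
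\begin{equation}\label{eq:H}
H_i(t,m,\phi)\triangleq\max_{u\in U}\bigl[\langle Q_i(t,u),\phi\rangle+c_i(t,u)\bigr]+f_i(t,m).
\end{equation}
We use the notion of solution from~\cite{Av}.

\begin{definition}
An absolutely continuous pair $(\phi,m):[0,T]\to\R^3\times\Sigma$ is a \emph{solution} with the initial distribution $m_0$ if there are measurable mixed actions $\nu_i(t)=(\nu_{i,u}(t))_{u\in U}$, concentrated for a.e.\ $t$ on the maximizers in $H_i(t,m(t),\phi(t))$, such that
\begin{align*}
\dot m&=\sum_{i,u}m_i\,\nu_{i,u}\,Q_i(t,u), & m(0)&=m_0,\\
\dot\phi&=-H(t,m,\phi), & \phi(T)&=\sigma(m(T)).
\end{align*}
The set of solutions with the uniform topology is denoted by $\mathcal S(m_0)$. The \emph{maximal value multifunction} at time $0$ is $\mathcal W(0,m_0)\triangleq\{\phi(0):(\phi,m)\in\mathcal S(m_0)\}$.
\end{definition}

\begin{definition}\label{def:indet}
A game is \emph{indeterminate} on a set $D\subset\Sigma$ if
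\begin{enumerate}[label=(\alph*)]
\item for every $m_0\in D$, the set $\mathcal S(m_0)$ contains a homeomorphic copy of the Hilbert cube $[0,1]^{\mathbb N}$;
\item for every $m_0\in D$, the set $\mathcal W(0,m_0)$ contains a nondegenerate segment parallel to $\one$;
\item for all $m_0\in D$ with at most one exception, the set $\Pi\mathcal W(0,m_0)$ is uncountable.
\end{enumerate}
\end{definition}

Property (b) gives a continuum of solutions that are ranked in the same way by all players. Property (c) says that the differences between the values of the states are not determined either.

\subsection{Main results}
A \emph{revision game} is a game in $\mathcal G$ with $Q_i(t,u)=e^u-e^i$ and $c=0$. Thus, at rate one, each player is allowed to choose a new state. This is the perfect foresight dynamics with a finite horizon. For a $3\times3$ matrix $A$, let $\Gamma_A$ be the revision game with
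\[f(t,m)=\sigma(m)=Am.\]
The identity matrix $I$ corresponds to the pure coordination game. If $A$ is close to $I$, there is a unique $m^*\in\Sigma$ with $\Pi Am^*=0$. It is the completely mixed equilibrium of $A$, and it is close to $\bar m$. Let $F$ be the restriction of $\Pi A$ to $\Ro$. The matrix $A$ is \emph{potential} if $F$ is symmetric or, equivalently, if
\[A_{1,2}+A_{2,3}+A_{3,1}=A_{2,1}+A_{3,2}+A_{1,3}.\]

\begin{theorem}\label{th:dichotomy}
There is a neighborhood $\mathcal O$ of $I$ such that the following holds for all $A\in\mathcal O$ and $T>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $A$ be potential and let $\sigma^0\in C^1$. Then, for almost every $(m_0,b)\in\Sigma\times\R^3$, the set $\mathcal S(m_0)$ of the revision game with $f(t,m)=Am$ and $\sigma=\sigma^0+b$ is finite.
\item Let $A$ be not potential. Then there is $\varepsilon>0$ such that every revision game within distance $\varepsilon$ from $\Gamma_A$ is indeterminate on $\{m_0:|m_0-m^*|<\varepsilon\}$.
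\end{enumerate}
\end{theorem}

In a revision game, the players in all states become indifferent simultaneously, and this coincidence is destroyed by perturbations of $Q$ and $c$. It is not the source of the indeterminacy. Let $\Gamma'_A$ be obtained from $\Gamma_A$ by setting
\[Q_i(t,u)=m^*-e^i,\qquad c_i(t,u)=1-u\qquad\text{for }i=2,3.\]
In this game only the players in the state $1$ have a real choice.

\begin{theorem}\label{th:open}
The neighborhood $\mathcal O$ can be chosen so that, for every $A\in\mathcal O$ that is not potential and every $T>0$, there is $\varepsilon>0$ with the following property. Every game in $\mathcal G$ within distance $\varepsilon$ from $\Gamma'_A$ is indeterminate on $\{m_0:|m_0-m^*|<\varepsilon\}$.
\end{theorem}

\begin{remark}
This open set contains games in which all transition rates are positive. It also meets the finite-dimensional family of time-independent games with affine $f$ and $\sigma$ in a set of positive Lebesgue measure. For the games in it, no countable family of single-valued functions, such as solutions of the master equation, exhausts $\mathcal W$. Openness is claimed within $\mathcal G$ only: we do not consider perturbations that make $Q$ or $c$ depend on $m$.
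\end{remark}

Below, a constant is called \emph{absolute} if it does not depend on $A$, $T$ or the game. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. Indices of coordinates are understood modulo $3$.

\section{Reduction to a relay system}\label{sect:reduction}
An index $j$ is a \emph{leader} of $p\in\Ro$ if $p_j=\max p\triangleq\max_kp_k$. A \emph{relay system} is a system on $\Ro\times\Ro$ of the form
\begin{equation}\label{eq:relay}
\dot p=v+\sum_j\nu_jR_j(t)p,\qquad \dot v=\sum_j\nu_ja_j(t,v).
\end{equation}
Here $R_j(t)$ are linear operators, and $\nu(t)\in\Sigma$ is measurable and concentrated on the leaders of $p(t)$. The system is \emph{of class} $(F,m^*,\delta)$ if the $C^1$ norms of $R_j$ on $\R$ and of $a_j$ on $\R\times\{|v|\leq1\}$ do not exceed $M$, and
\[|a_j(t,0)-a_j^*|\leq\delta\quad\text{for all }t,\qquad\text{where } a_j^*\triangleq-F(e^j-m^*).\]
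The absolute constant $M$ is fixed by Proposition~\ref{prop:reduction}.

We record two properties. First, for every $t_0$, the time reversal
\[(p(t),v(t))\mapsto(p(t_0-t),-v(t_0-t))\]
turns solutions into solutions of another system of the same class. Second, let $A$ be close to $I$ and let $\delta$ be small. Then there is a unique $\nu^\circ(t)\in\Sigma$ with $\sum_j\nu^\circ_j(t)a_j(t,0)=0$, and its coordinates exceed $1/4$. Hence $p=v=0$ is a solution.

By a \emph{perturbed game} we mean either a revision game close to $\Gamma_A$ or an arbitrary game in $\mathcal G$ close to $\Gamma'_A$. We call $\Gamma_A$, respectively $\Gamma'_A$, the \emph{base game}.

\begin{proposition}\label{prop:reduction}
There is an absolute constant $M$ with the following property. Let $A$ be close to $I$, and let $T,\delta>0$. With each perturbed game sufficiently close to the base game one can associate a relay system of class $(F,m^*,\delta)$, an injective map $m_0\mapsto v_0\in\Ro$, and a $2$-Lipschitz map $h:\Ro\to\Ro$ such that the following holds.
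\begin{enumerate}[label=(\roman*)]
\item The vectors $v_0$ and $h(0)$ tend to zero as the game tends to the base game and $m_0\to m^*$.
\item Each solution of~\eqref{eq:relay} on $[0,T]$ with $|p|+|v|\leq1/100$ and
\begin{equation}\label{eq:bc}
v(0)=v_0,\qquad v(T)=h(p(T))
\end{equation}
determines an element $(\phi,m)$ of $\mathcal S(m_0)$ with all $m_i(t)>1/4$. This correspondence is continuous and injective, and $\Pi\phi(0)$ is an injective function of $p(0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply a bounded linear extension operator to the difference between the perturbed data and the base data. In this way the data become defined for all $t\in\R$ and $m\in\bar m+\Ro$. The signs of the rates outside $[0,T]$ play no role.

Put $\chi\triangleq\one$ for the base game $\Gamma_A$ and $\chi\triangleq e^1$ for $\Gamma'_A$, and let $\kappa\triangleq\langle\chi,m^*\rangle$. If $\chi_i=0$ and $|\Pi\phi|\leq1$, then $u=1$ is the only maximizer in~\eqref{eq:H}. For such $i$, let $\bar Q_i(t)$ and $\bar c_i(t)$ be the values of $Q_i(t,u)$ and $c_i(t,u)$ at $u=1$. If $\chi_i=1$, let them be the averages over $u$. Denote by $\bar Q$ the matrix with the rows $\bar Q_i$. Let $L(t)$ be the matrix whose $u$-th row is $Q_1(t,u)-\bar Q_1(t)$, and put $\ell_u(t)\triangleq c_1(t,u)-\bar c_1(t)$. In a revision game, these differences are the same for all states. Set
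\[p\triangleq\kappa^{-1}(L\phi+\ell)\in\Ro.\]
If $\chi_i=1$, the expression in square brackets in~\eqref{eq:H} equals $\langle\bar Q_i,\phi\rangle+\bar c_i+\kappa p_u$. Thus the optimal actions are the leaders of $p$. When all states with $\chi_i=1$ use the same mixed action $\nu$, the mean field game system reads
\begin{equation}\label{eq:local}
\dot m=\bar Q^\top m+\langle\chi,m\rangle L^\top\nu,\qquad
-\dot\phi=\bar Q\phi+\bar c+f(t,m)+\kappa(\max p)\chi.
\end{equation}

We have $L\one=\bar Q\one=0$. For the base game, $L=\Pi$ and $\ell=\bar c=0$. Hence the restriction of $L$ to $\Ro$ has an inverse $L^{-1}$, and $\Pi\phi=L^{-1}(\kappa p-\ell)$. Put $B\triangleq(\dot L-L\bar Q)L^{-1}$. Differentiating $p$, we get the first equation in~\eqref{eq:relay} with
\[R_j(t)p=Bp-p_jL\chi,\qquad v=\mathsf v(t,m)\triangleq\kappa^{-1}\bigl(\dot\ell-B\ell-L\bar c-Lf(t,m)\bigr).\]
The map $\mathsf v$ is $C^2$-close to $-\kappa^{-1}F(m-m^*)$. Therefore $\mathsf v(t,\cdot)$ is a diffeomorphism of planes. Denote its inverse by $\mathsf m(t,\cdot)$. The equation for $m$ becomes the second equation in~\eqref{eq:relay} with
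\[a_j(t,v)=\Bigl[\partial_t\mathsf v+\partial_m\mathsf v\,\bigl(\bar Q^\top m+\langle\chi,m\rangle L^\top e^j\bigr)\Bigr]_{m=\mathsf m(t,v)}.\]
For the base game and $m=m^*$, the vector in the round brackets is $\kappa(e^j-m^*)$, so that $a_j(t,0)=a_j^*$. The $C^1$ norms of $R_j$ and $a_j$ are bounded by an absolute constant, which we take as $M$. Thus the system is of the required class.

Put $v_0\triangleq\mathsf v(0,m_0)$. The equality $\Pi\phi(T)=\Pi\sigma(m(T))$ means that $\kappa p(T)=L(T)\sigma(m(T))+\ell(T)$. As a function of $m(T)$, the right-hand side is $C^1$-close to $F(m(T)-m^*)$. So this condition takes the form $v(T)=h(p(T))$, where $h$ is $C^1$-close to the map $p\mapsto-p$. This gives (i).

A solution of~\eqref{eq:relay},~\eqref{eq:bc} determines $m=\mathsf m(t,v)$ and $\Pi\phi$. The bound on $|p|+|v|$ yields $m_i>1/4$ and $|\Pi\phi|\leq1$. The right-hand sides in~\eqref{eq:local} depend on $\phi$ only through $\Pi\phi$. Hence $\langle\one,\phi\rangle$ is recovered from the terminal condition by integration. This proves (ii).
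\end{proof}

The next lemma shows that an excursion from the zero solution benefits all players.

\begin{lemma}\label{lm:gain}
Let $A$ be sufficiently close to $I$, and let the perturbed game be sufficiently close to the base game. Let $(p,v)\not\equiv0$ be a solution of its relay system on $[s_1,s_2]\subset[0,T]$ that vanishes at both ends and satisfies $|p|+|v|\leq1/100$. Let $(\phi,m)$ and $(\phi^\circ,m^\circ)$ be solutions of~\eqref{eq:local} that correspond to $(p,v)$ and to the zero solution, with $\phi(s_2)=\phi^\circ(s_2)$. Then $\phi(s_1)-\phi^\circ(s_1)=\gamma\one$ with $\gamma>0$.
\end{lemma}
\begin{proof}
The difference is parallel to $\one$ because $p(s_1)=0$. Differentiate $\langle m^\circ,\phi-\phi^\circ\rangle$ using~\eqref{eq:local} and the equality $L(\phi-\phi^\circ)=\kappa p$. The terms with $\bar Q$ cancel, and we obtain
\[\gamma=\int_{s_1}^{s_2}\Bigl[\kappa\langle\chi,m^\circ\rangle\bigl(\max p-\langle\nu^\circ,p\rangle\bigr)+G(t,v)\Bigr]dt,\]
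where $G(t,v)\triangleq\langle m^\circ(t),f(t,\mathsf m(t,v))-f(t,m^\circ(t))\rangle$. The first term of the integrand is at least $|p|/C$, since $\nu_j^\circ>1/4$.

For the base game, $G(t,v)=-\kappa\langle\Pi A^\top m^*,F^{-1}v\rangle$, and $\Pi A^\top m^*\to0$ as $A\to I$. Hence the $C^2$ norm $\|G\|$ of $G$ on $[0,T]\times\{|v|\leq1\}$ can be made smaller than any given absolute constant. Write
\[G(t,v)=\langle g(t),v\rangle+O(\|G\|\,|v|^2),\qquad |g|+|\dot g|\leq C\|G\|.\]
Since $v=\dot p+O(|p|)$ and $|\dot v|\leq C$, integration by parts gives
\[\Bigl|\int\langle g,v\rangle dt\Bigr|\leq C\|G\|\int|p|\,dt,\qquad \int|v|^2dt\leq C\int|p|\,dt.\]
Thus the first term dominates, and $\gamma\geq C^{-1}\int|p|\,dt$. The last integral is positive, because $p\equiv0$ would imply $v\equiv0$.
\end{proof}

\section{Spirals and bursts}\label{sect:bursts}
\subsection{The pure coordination model}
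Define the \emph{energy} and the \emph{scale} of a state $(p,v)$ by
\[E(p,v)\triangleq\tfrac12\langle v,F^{-1}v\rangle+\max p-\langle m^*,p\rangle,\qquad r\triangleq\sqrt{2E/3}.\]
For $A$ close to $I$, the energy is comparable to $|p|+|v|^2$. Let $(i,j,l)$ be a permutation of $(1,2,3)$. A \emph{wall state of type} $(i,j,l)$ is a state with $p_i=p_j>p_l$ and $v_j>v_i$. In such a state, $j$ takes the lead from $i$. Its \emph{shape} is
\[\zeta=(\alpha,\beta)\triangleq r^{-1}(v_j-v_l,\ v_l-v_i).\]
A wall state is determined by its type, scale and shape. The time reversal preserves the scale, changes the type to $(j,i,l)$, and interchanges $\alpha$ and $\beta$. We use the maximum norm for shapes. The part of a trajectory from a wall state to the next change of the leader is called an \emph{arc}. An arc is \emph{passing} if the next leader is $l$, and \emph{turning} if it is $i$. The terminal state has the type $(j,l,i)$ in the first case and $(j,i,l)$ in the second.

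In this subsection we take $A=I$ and consider the model system
\begin{equation}\label{eq:model}
\dot p=v,\qquad\dot v=-\Pi e^j\quad\text{while $j$ is the leader}.
\end{equation}
It conserves the energy. At a wall state of scale $1$, the gap $y\triangleq p_j-p_l$ satisfies
\begin{equation}\label{eq:gap}
2y=9-\alpha^2-\beta^2-(\alpha+\beta)^2.
\end{equation}
At time $s$ after this state,
\begin{equation}\label{eq:parabolas}
p_j-p_i=(\alpha+\beta)s-s^2/2,\qquad p_j-p_l=y+\alpha s-s^2/2,\qquad v_l-v_i=\beta.
\end{equation}
The positive zeros of the first two functions are simple and equal, respectively,
\[\tau_{\sT}=2(\alpha+\beta),\qquad \tau_{\sP}=\alpha+\sqrt{9-\beta^2-(\alpha+\beta)^2}.\]
The arc is passing if $\tau_\sP<\tau_\sT$ and turning if $\tau_\sT<\tau_\sP$. In these two cases, the terminal shapes are
\[\sP(\alpha,\beta)=\Bigl(\beta,\ \sqrt{9-\beta^2-(\alpha+\beta)^2}-\beta\Bigr),\qquad \sT(\alpha,\beta)=(-\beta,\ \alpha+2\beta).\]

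We first find a turning arc that is followed by infinitely many passing arcs.

\begin{lemma}\label{lm:model}
There are numbers $z_0=0$ and $z_n\in[2/5,8/5]$, $n\geq1$, such that the shapes $\zeta_n^*\triangleq(z_{n-1},z_n)$, $n\geq1$, have the following properties. At these shapes, $y$, $\alpha+\beta$ and $\tau_\sT-\tau_\sP$ are bounded below by a positive constant, $7/5\leq\tau_\sP\leq21/5$, and $\sP(\zeta_n^*)=\zeta_{n+1}^*$. Moreover, the arc with the initial shape $\zeta_0^*\triangleq(z_1,0)$ is turning, and $\sT(\zeta_0^*)=\zeta_1^*$.
\end{lemma}
\begin{proof}
For nonnegative $z_n$, the equality $\sP(\zeta_n^*)=\zeta_{n+1}^*$ means that
\begin{equation}\label{eq:recurrence}
(z_{n-1}+z_n)^2+z_n^2+(z_n+z_{n+1})^2=9.
\end{equation}
For $x,x'\in[0,8/5]$, let $Z(x,x')$ be the positive root $z$ of $(x+z)^2+z^2+(z+x')^2=9$. The function $Z$ is continuous and decreases in each argument. Substitution shows that
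\[Z(1,1)=1,\qquad Z(0,1)=4/3,\qquad Z(0,2/5)<8/5,\qquad Z(8/5,8/5)>2/5.\]
Consider the sequences $(z_n)_{n\geq1}$ whose odd terms lie in $[1,8/5]$ and whose even terms lie in $[2/5,1]$. The map $(z_n)\mapsto(Z(z_{n-1},z_{n+1}))$, with $z_0=0$, sends this product of intervals into itself. By the Schauder--Tychonoff theorem, it has a fixed point. The fixed point satisfies~\eqref{eq:recurrence} and $z_1\geq4/3$.

At $\zeta_n^*$ we have $\alpha+\beta\geq1$ and $\tau_\sP=\tau_n\triangleq z_{n-1}+z_n+z_{n+1}\in[7/5,21/5]$. Let $y_n$ be given by~\eqref{eq:gap} at $\zeta_n^*$. By~\eqref{eq:recurrence},
\[2y_n=(z_n+z_{n+1}-z_{n-1})\tau_n,\qquad 2y_{n+1}=(z_n+z_{n-1}-z_{n+1})\tau_n.\]
If $n$ is odd, both brackets are at least $1/3$. Thus $2y_n\geq1/3$ for all $n\geq1$. The second bracket equals $\tau_\sT-\tau_\sP$ at $\zeta_n^*$, so this difference is bounded below for all $n$ as well.

Finally, at $\zeta_0^*$ we have $2y=9-2z_1^2>0$ and $\tau_\sT=2z_1<z_1+\sqrt{9-z_1^2}=\tau_\sP$. Also $\sT(z_1,0)=(0,z_1)$.
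\end{proof}

The following lemma expresses the hyperbolicity of this trajectory. Here $\|\cdot\|$ is the supremum norm on sequences in $\R^2$.

\begin{lemma}\label{lm:linear}
For every $\xi\in\R$ and every bounded sequence $w=(w_n)_{n\geq1}$, there is a unique bounded sequence $x_n=(\alpha_n,\beta_n)$ with
\[\alpha_1=\xi,\qquad x_{n+1}=D\sP(\zeta_n^*)x_n+w_n,\quad n\geq1.\]
It satisfies $\|x\|\leq|\xi|+12\|w\|$ and $|\beta_1|\leq\frac{10}{11}|\xi|+11\|w\|$.
\end{lemma}
\begin{proof}
In coordinates, the equations are $\alpha_{n+1}=\beta_n+w_{n,1}$ and
\[(z_{n-1}+z_n)\alpha_n+(z_{n-1}+3z_n+z_{n+1})\beta_n+(z_n+z_{n+1})(\beta_{n+1}-w_{n,2})=0.\]
Put $\beta_0\triangleq\xi$ and eliminate $\alpha_n$. We get
\[\beta_n=-\lambda_n^-\beta_{n-1}-\lambda_n^+\beta_{n+1}+\tilde w_n,\qquad
\lambda_n^\pm\triangleq\frac{z_n+z_{n\pm1}}{z_{n-1}+3z_n+z_{n+1}},\]
where $\tilde w$ depends only on $w$ and $|\tilde w_n|\leq\|w\|$. Since $z_n\geq2/5$ and $z_{n\pm1}\leq8/5$, we have $\lambda_n^-+\lambda_n^+\leq10/11$. By the contraction principle, there is a unique bounded solution. The number $S\triangleq\sup_{n\geq1}|\beta_n|$ satisfies $S\leq\frac{10}{11}\max\{S,|\xi|\}+\|w\|$. Hence $S\leq\frac{10}{11}|\xi|+11\|w\|$, and both estimates follow.
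\end{proof}

\subsection{Games that are not potential}
From now on, $\|F-I\|+|m^*-\bar m|\leq\eta$, where $\eta$ is a small absolute constant. We will decrease it finitely many times. Assume that $F$ is not symmetric. The antisymmetric part $K$ of $F^{-1}$ satisfies
\[\langle x,Kx'\rangle=\omega\det(\one,x,x'),\qquad x,x'\in\Ro,\]
for some $\omega$ with $0<|\omega|<1$. A transposition of two coordinates in the relay system changes the sign of $\omega$, so we may assume that $\omega>0$.

\begin{lemma}\label{lm:arc}
There are absolute constants $\varepsilon_0>0$ and $C_1\geq5$ such that the following holds for small $\eta$ and for every system of class $(F,m^*,\delta)$ with $\delta\leq\eta\omega$. Consider a wall state at time $t$ with scale $r\in(0,\delta]$ and shape $\zeta$, where $|\zeta-\zeta_n^*|\leq\varepsilon_0$. The arc issuing from it is passing if $n\geq1$ and turning if $n=0$. Along it, $|p|\leq Cr^2$ and $|v|\leq Cr$. Its terminal shape, scale and time are
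\[\zeta'=\sP(\zeta)+\mathsf d(\zeta,r,t),\qquad r'=r\rho(\zeta,r,t),\qquad t'=t+r\tau(\zeta,r,t),\]
with $\sT$ in place of $\sP$ if $n=0$. The functions $\mathsf d,\rho,\tau$, which also depend on the type of the state and on the kind of the arc, have these properties:
\begin{enumerate}[label=(\roman*)]
\item they are $C_1$-Lipschitz in each of the variables $\zeta$, $r$, $t$;
\item $|\mathsf d|+|\partial_\zeta\mathsf d|+|\rho-1|\leq C\eta$ and $1<\tau<5$;
\item if $n\geq1$ and the type is $(j-1,j,j+1)$, then $v_{j+1}-v_{j-1}\geq r/3$ along the arc, and $\rho\leq q\triangleq1-\omega/12$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j$ be the new leader. Put $\hat p(s)\triangleq r^{-2}p(t+rs)$ and $\hat v(s)\triangleq r^{-1}v(t+rs)$. While $j$ is the only leader,
\[\hat p'=\hat v+rR_j(t+rs)\hat p,\qquad \hat v'=a_j(t+rs,r\hat v).\]
Consider this equation for $s\in[0,6]$. On bounded sets of $(\hat p,\hat v)$, its right-hand side has first derivatives in $(s,\hat p,\hat v,r,t)$ bounded by an absolute constant. Together with its derivatives in $(\hat p,\hat v)$, it differs from the right-hand side of~\eqref{eq:model} by $O(\eta)$. The initial state is a smooth function of $(\zeta,F,m^*)$. Hence the solution has bounded first derivatives in $(s,\zeta,r,t)$, and it is $O(\eta)$-close to the model solution in $C^1$ with respect to $(s,\zeta)$.

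By Lemma~\ref{lm:model}, we can choose $\varepsilon_0$ so that $y$, $\alpha+\beta$ and $|\tau_\sT-\tau_\sP|$ stay bounded away from zero on the $\varepsilon_0$-neighborhoods of all $\zeta_n^*$, $n\geq0$. We also arrange that the durations of the model arcs stay in $[6/5,9/2]$, and that $\beta\geq3/8$ if $n\geq1$. The zeros of the two parabolas in~\eqref{eq:parabolas} are then uniformly simple and separated. Thus, for small $\eta$, the index $j$ remains the only leader until the same competitor as in the model overtakes it. The implicit function theorem, applied at this zero, gives (i), (ii) and the first assertion of (iii).

It remains to estimate the energy. Along the arc, $\dot v=a_j^*+O(\delta)$ and $\dot p=v+O(\delta r)$. Since $e^j-m^*=-F^{-1}a_j^*$, we have
\[\dot E=\langle v,(F^{-1}-K)\dot v\rangle+\langle e^j-m^*,\dot p\rangle=-\langle v,Ka_j^*\rangle+O(\delta r).\]
Further, $a_j^*=-\Pi e^j+O(\eta)$, $\det(\one,v,e^j)=v_{j-1}-v_{j+1}$ and $\delta\leq\eta\omega$. Under the assumptions of (iii), this gives
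\[\dot E=-\omega\bigl(v_{j+1}-v_{j-1}+O(\eta r)\bigr)\leq-\omega r/4.\]
The arc lasts longer than $r$, and its initial energy is $3r^2/2$. Therefore $\rho^2\leq1-\omega/6$, whence $\rho\leq q$.
\end{proof}

We now fix
\begin{equation}\label{eq:delta}
\Lambda\triangleq\frac{C_1}{1-q},\qquad\delta\triangleq\frac{\eta}{\Lambda^2}\leq\eta\omega,
\end{equation}
and consider an arbitrary system of class $(F,m^*,\delta)$. The symbol $\Delta$ denotes the difference between the values of a quantity for two choices of its arguments.

\begin{proposition}\label{prop:spiral}
There is an absolute constant $\varepsilon_1\in(0,\varepsilon_0/2]$ such that the following holds for small $\eta$. For all $|\xi|\leq\varepsilon_1$, $r\in(0,\delta]$ and $t\in\R$, there is a solution on $[t,\infty)$, called a \emph{spiral}, with these properties.
\begin{enumerate}[label=(\roman*)]
\item It starts at a wall state of type $(3,1,2)$, scale $r$ and shape $(\xi,\Psi(\xi,r,t))$, where
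\begin{gather*}
|\Psi-z_1|\leq\min\{2\varepsilon_1,\ 2|\xi|+C\eta\},\\
|\Delta\Psi|\leq0.93\,|\Delta\xi|+C\Lambda(|\Delta r|+|\Delta t|).
\end{gather*}
\item It runs through infinitely many passing arcs covered by Lemma~\ref{lm:arc}, with the leaders $1,2,3,1,\ldots$, and then stays at zero. It vanishes from time $t+\Lambda r$ on, and $|p|+|v|\leq Cr$.
\item After a shift of the starting time to $0$, it depends continuously on $(\xi,r,t)$ in the uniform norm.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $x=(x_n)_{n\geq1}$ be a sequence with $\|x\|\leq2\varepsilon_1$, and put $\zeta_n\triangleq\zeta_n^*+x_n$. Using the functions of Lemma~\ref{lm:arc} for the type $(n-1,n,n+1)$, define
\[r_1=r,\quad t_1=t,\qquad r_{n+1}=r_n\rho(\zeta_n,r_n,t_n),\quad t_{n+1}=t_n+r_n\tau(\zeta_n,r_n,t_n).\]
Then $r_n\leq q^{n-1}r$ and $t_n\leq t+\Lambda r$.

We first show that $r_n$ and $t_n$ depend only weakly on $x$. For two choices of $(x,r,t)$, put $D_n\triangleq\|\Delta x\|+|\Delta t_n|+\Lambda|\Delta r_n|$. By Lemma~\ref{lm:arc},
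\begin{align*}
|\Delta r_{n+1}|&\leq q|\Delta r_n|+C_1\delta q^{n-1}D_n,\\
|\Delta t_{n+1}|&\leq|\Delta t_n|+C_1|\Delta r_n|+C_1\delta q^{n-1}D_n.
\end{align*}
Since $C_1+\Lambda q=\Lambda$, we get $D_{n+1}\leq(1+2\Lambda C_1\delta q^{n-1})D_n$. Hence $D_n\leq e^{2\Lambda^2\delta}D_1=e^{2\eta}D_1$. Subtracting $\|\Delta x\|$, we obtain
\begin{equation}\label{eq:slow}
|\Delta r_n|+|\Delta t_n|\leq C\eta\|\Delta x\|+C\Lambda(|\Delta r|+|\Delta t|).
\end{equation}

The arcs issuing from the states $(\zeta_n,r_n,t_n)$ fit together if and only if $x_{n+1}=D\sP(\zeta_n^*)x_n+w_n$ for all $n$, where
\[w_n\triangleq\sP(\zeta_n^*+x_n)-\sP(\zeta_n^*)-D\sP(\zeta_n^*)x_n+\mathsf d(\zeta_n,r_n,t_n).\]
The second derivatives of $\sP$ are bounded near the points $\zeta_n^*$. By Lemma~\ref{lm:arc} and~\eqref{eq:slow}, we have $\|w\|\leq C\eta$ at $x=0$, and
\[\|\Delta w\|\leq C(\varepsilon_1+\eta)\|\Delta x\|+C\Lambda(|\Delta r|+|\Delta t|).\]
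Choose $\varepsilon_1$ and then $\eta$ so that the coefficient of $\|\Delta x\|$ is at most $10^{-3}$ and $\|w\|\leq\varepsilon_1/100$ at $x=0$. Assign to $x$ the solution of the linear problem of Lemma~\ref{lm:linear} with the data $(\xi,w)$. This map sends the ball $\|x\|\leq2\varepsilon_1$ into itself and has the Lipschitz constant at most $0.012$. Its fixed point satisfies $\|x\|\leq2|\xi|+C\eta$ and
\[\|\Delta x\|\leq1.02\,|\Delta\xi|+C\Lambda(|\Delta r|+|\Delta t|).\]
Let $\Psi$ be the second coordinate of $\zeta_1$. The last estimate of Lemma~\ref{lm:linear} completes the proof of (i), because $10/11+11\cdot1.02\cdot10^{-3}<0.93$.

On the $n$-th arc, $|p|+|v|\leq Cq^{n-1}r$. So the trajectory, extended by zero after $\lim t_n$, is a Lipschitz solution of~\eqref{eq:relay}, and (ii) holds. Any finite number of arcs depends continuously on the parameters, while the remaining part is uniformly small. This gives (iii).
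\end{proof}

A burst is obtained by joining a time-reversed spiral to a spiral with one turning arc.

\begin{proposition}\label{prop:burst}
Let $\eta$ be small. For all $t\in\R$ and $r\in[0,\delta/2]$, there is a solution $Y_{r,t}=(p,v)$ of~\eqref{eq:relay} on $\R$, called a \emph{burst}, that vanishes outside $[t-C\Lambda r,t+C\Lambda r]$, satisfies $|p|+|v|\leq Cr$, and has the scale $r$ at time $t$. The map $r\mapsto Y_{r,t}$ is continuous in the uniform norm.
\end{proposition}
\begin{proof}
Put $Y_{0,t}\triangleq0$, and let $r>0$. Let $\Psi^-$ be the function from Proposition~\ref{prop:spiral} for the system obtained by the time reversal with $t_0=0$. For $|\xi|\leq\varepsilon_1/2$, consider at time $t$ the wall state of type $(1,3,2)$, scale $r$ and shape
\[\zeta=(\Psi^-(\xi,r,-t),\ \xi).\]
Its time reversal is the initial state of a spiral of the reversed system. Hence it is the endpoint of a solution on $(-\infty,t]$ that vanishes before $t-\Lambda r$.

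Since $|\zeta-\zeta_0^*|\leq\varepsilon_0$, the arc issuing from this state is turning. It ends at time $t'=t+r\tau$ in a wall state of type $(3,1,2)$, scale $r'=r\rho\leq\delta$ and shape
\[(\alpha',\beta')=\bigl(-\xi,\ \Psi^-(\xi,r,-t)+2\xi\bigr)+\mathsf d(\zeta,r,t).\]
Here $|\alpha'|\leq\varepsilon_1$ for small $\eta$. The trajectory can be continued by a spiral if
\[J(\xi)\triangleq\beta'-\Psi(\alpha',r',t')=0.\]
By Proposition~\ref{prop:spiral}(i), $|J(0)|\leq C\eta$. As functions of $\xi$, the term $\mathsf d$ is $C\eta$-Lipschitz, while $r'$ and $t'$ are $C\delta$-Lipschitz. Since $\Lambda\delta\leq\eta$, all difference quotients of $J$ are at least
\[2-2\cdot0.93-C\eta\geq0.1.\]
Thus, for small $\eta$, the function $J$ has exactly one zero in $[-\varepsilon_1/2,\varepsilon_1/2]$, and this zero depends continuously on $r$. The corresponding trajectory is the required solution. Continuity at $r>0$ follows from Proposition~\ref{prop:spiral}(iii), and continuity at $r=0$ follows from the bound $|p|+|v|\leq Cr$.
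\end{proof}

During a burst, the optimal action is unique at all but countably many times. Thus the freedom in the choice of bursts does not come from indifference of the players along them.

\section{Indeterminacy for an open set of initial distributions}\label{sect:dependence}
To meet the boundary conditions~\eqref{eq:bc}, we use the fact that a spiral winds around zero.

\begin{lemma}\label{lm:entry}
Let $\eta$ be small, and let $\delta$ be given by~\eqref{eq:delta}. There is $\varepsilon_2>0$, depending only on $\omega$ and $T$, such that the following holds for every system of class $(F,m^*,\delta)$ and every $2$-Lipschitz map $h:\Ro\to\Ro$ with $|h(0)|\leq\varepsilon_2$. There is a solution on $[0,\infty)$ that satisfies $v(0)=h(p(0))$ and $|p|+|v|\leq1/100$ and vanishes from time $T/3$ on. If $h(0)\neq0$, then $p(0)$ takes uncountably many values on the set of such solutions.
\end{lemma}
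\begin{proof}
If $h(0)=0$, take the zero solution. Let $h(0)\neq0$, and fix $|\xi|\leq\varepsilon_1$. For $r\in(0,\delta]$ and $s\in[0,35]$, consider the spiral with the parameters $(\xi,r,-rs)$. Let $n$ be the number of the arc that contains time $0$, that is, $t_n\leq0<t_{n+1}$. For small $\eta$, Lemma~\ref{lm:arc}(ii) gives $r/2\leq r_k\leq r$ for $k\leq72$. As $1<\tau<5$, we always have $n\leq71$. Also, $n=1$ if $s=0$, and $n\geq8$ if $s=35$. By Lemma~\ref{lm:arc}, there is an absolute constant $C_2\geq1$ such that
\[r/C_2\leq|v(0)|\leq C_2r,\qquad|p(0)|\leq C_2r^2.\]

Introduce a polar angle in $\Ro$ so that $e^{k+1}-e^{k-1}$ has the angle $2\pi k/3$. By Lemma~\ref{lm:arc}(iii), $\langle v,e^{k+1}-e^{k-1}\rangle>0$ on the $k$-th arc. By induction on $k$, there is a continuous branch of the angle of $v$ along the spiral that differs from $2\pi k/3$ by less than $\pi/2$ on the $k$-th arc. Let $\psi(r,s)$ be its value at time $0$. This function is continuous, and
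\[\psi(r,0)<7\pi/6,\qquad\psi(r,35)>29\pi/6.\]

Restrict $r$ to the interval $[|h(0)|/(2C_2),\,2C_2|h(0)|]$. If $\varepsilon_2$ is small, then on this interval $r\leq\delta$, $\Lambda r\leq T/3$, the spirals satisfy $|p|+|v|\leq1/100$, and
\[|h(p(0))-h(0)|\leq2C_2r^2<|h(0)|/2.\]
So $h(p(0))$ has a continuous angle $\tilde\psi(r,s)$ within $\pi/2$ from the angle of $h(0)$, where the latter is taken in $[2\pi,4\pi)$. The function $\psi-\tilde\psi$ is negative at $s=0$ and positive at $s=35$. The function $|v(0)|-|h(p(0))|$ is negative at the left end of the interval for $r$ and positive at the right end. By the Poincar\'e--Miranda theorem~\cite{Kul}, two continuous functions on a rectangle with these sign conditions have a common zero. At this zero, $v(0)=h(p(0))$.

Choose one such spiral for each $\xi$. Suppose that two of them have the same $p(0)$, hence the same $v(0)$, and the same $n$. Solving the equations backward one arc at a time, we see that they have the same switching times and the same initial state. So they have the same $\xi$. Thus the map $\xi\mapsto p(0)$ is at most $71$-to-one, and its image is uncountable.
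\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:dichotomy}(ii) and~\ref{th:open}]
Fix $\eta$ so small that all the statements above hold. Choose $\mathcal O$ so that $\|F-I\|+|m^*-\bar m|\leq\eta$ and the results of Section~\ref{sect:reduction} apply. Let $A\in\mathcal O$ be not potential, and define $\delta$ by~\eqref{eq:delta}. Take $\varepsilon$ so small that Proposition~\ref{prop:reduction} and Lemma~\ref{lm:gain} apply and $|v_0|,|h(0)|\leq\varepsilon_2$.

Lemma~\ref{lm:entry} for the constant map $v_0$ gives a solution $Y^{\rm in}$ that satisfies the first condition in~\eqref{eq:bc} and vanishes on $[T/3,T]$. Next, apply it to the map $-h$ and to the system reversed with $t_0=T$. This gives a solution $Y^{\rm out}$ of the original system that satisfies the second condition and vanishes on $[0,2T/3]$.

Split $(T/3,2T/3]$ into the intervals $I_k\triangleq\bigl((1+2^{-k})T/3,\,(1+2^{1-k})T/3\bigr]$, $k\geq1$, and let $s_k$ be the midpoint of $I_k$. Choose positive numbers $\bar r_k\to0$ so small that, for $r\leq\bar r_k$, the burst $Y_{r,s_k}$ is defined, is supported in the interior of $I_k$, and satisfies $|p|+|v|\leq1/100$. For $\mathbf r=(r_k)\in\prod_k[0,\bar r_k]$, put
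\[Y^{\mathbf r}\triangleq Y^{\rm in}+\sum_{k=1}^\infty Y_{r_k,s_k}+Y^{\rm out}.\]
The summands are uniformly Lipschitz and are nonzero on disjoint intervals. So $Y^{\mathbf r}$ is Lipschitz. It satisfies~\eqref{eq:relay} on $[0,T/3]$, on each $I_k$, and on $[2T/3,T]$. Hence it solves~\eqref{eq:relay},~\eqref{eq:bc}.

The map $\mathbf r\mapsto Y^{\mathbf r}$ is continuous from the product topology to the uniform one, because $\bar r_k\to0$. It is injective, because $r_k$ is the scale of $Y^{\mathbf r}(s_k)$. By Proposition~\ref{prop:reduction}, we get a continuous injection of the compact set $\prod_k[0,\bar r_k]$ into $\mathcal S(m_0)$. This proves property (a) of Definition~\ref{def:indet}.

Now let $r_k=0$ for $k\geq2$, and vary $r_1$. On $[2T/3,T]$, the function $\phi$ does not depend on $r_1$. Before the interval $I_1$, its derivative does not depend on $r_1$. Hence, compared with the case $r_1=0$, the vector $\phi(0)$ changes by $\gamma(r_1)\one$. The function $\gamma$ is continuous, $\gamma(0)=0$, and $\gamma(r_1)>0$ for $r_1>0$ by Lemma~\ref{lm:gain}. This proves (b).

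Finally, $v_0=0$ for at most one $m_0$. For all other $m_0$, the last assertion of Lemma~\ref{lm:entry} gives uncountably many values of $p(0)$, and thus of $\Pi\phi(0)$. This proves (c).
\end{proof}

The game $\Gamma_A$ is defined in the same way for a $d\times d$ matrix $A$, with $d$ states and $d$ actions. Since Theorem~\ref{th:dichotomy}(ii) allows time-dependent rewards, it extends to this case.

\begin{corollary}
Let $d\geq3$, and let the $d\times d$ matrix $A$ be sufficiently close to the identity. Assume that some principal $3\times3$ submatrix of $A$ is not potential. Then, for every $T>0$, there is a nonempty open set of initial distributions for which the set of solutions of $\Gamma_A$ contains a Hilbert cube and $\mathcal W(0,m_0)$ is uncountable.
\end{corollary}
\begin{proof}
Assume that the submatrix $A'$ corresponds to the first three states, and let $m^*$ be its completely mixed equilibrium. Let $m_0=(m_0',m_0'')\in\R^3\times\R^{d-3}$ be close to $(m^*,0)$, and let $\mu$ be the total mass of $m_0''$. We look for solutions in which only the first three actions are used, and write
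\[m(t)=\bigl(\tilde m(t)-\mu e^{-t}\bar m,\ e^{-t}m_0''\bigr).\]
Then $\tilde m$ obeys the dynamics of a revision game with three states. The first three coordinates of $Am(t)$ form the vector $A'\tilde m(t)+e^{-t}w$, where $w$ is constant and tends to zero with $\mu$. Theorem~\ref{th:dichotomy}(ii) applies to the revision game with these running and terminal rewards. The solutions constructed in its proof satisfy $\tilde m_i>1/4$. Hence, along them, $(Am)_1>(Am)_l$ for $l>3$.

For $l>3$, define $\phi_l$ by $\dot\phi_l=\phi_l-\max_{j\leq3}\phi_j-(Am)_l$ and $\phi_l(T)=(Am(T))_l$. The difference $y=\phi_1-\phi_l$ satisfies $\dot y<y$ and $y(T)>0$, so it is positive on $[0,T]$. Thus the actions $l>3$ are never optimal, and we obtain solutions of $\Gamma_A$. This extension is continuous and injective.
\end{proof}

\section*{Appendix. Finiteness of the set of solutions for potential games}
\setcounter{theorem}{0}
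\renewcommand{\thetheorem}{A.\arabic{theorem}}

Here we prove Theorem~\ref{th:dichotomy}(i). Let $A$ be potential and so close to $I$ that $F$ is positive definite, all $m_i^*$ are positive, and
\[k_{i,j}\triangleq\langle e^j-e^i,F(e^j-m^*)\rangle>0\qquad\text{for }i\neq j.\]
For a solution of the revision game, put $p\triangleq\Pi\phi$ and $\nu\triangleq\sum_im_i\nu_i$. Then $\dot m=\nu-m$ and $\dot p=p-F(m-m^*)$. Consequently,
\begin{equation}\label{eq:second}
\ddot p=p-F(\nu-m^*),\qquad \nu\in\Sigma\text{ is concentrated on the leaders of }p.
\end{equation}
The function $p$ determines $(\phi,m)$. Inclusion~\eqref{eq:second} is invariant under $t\mapsto-t$. We write $Y=(p,\dot p)$ for its four-dimensional state.

\begin{lemma}\label{lm:flow}
A solution of~\eqref{eq:second} is determined by its state at any one time. There are countably many smooth maps $\Phi_k$, defined on open subsets of $\Ro\times\Ro\times\R$, such that, for every nonzero solution and all $s,t$, we have $Y(t)=\Phi_k(Y(s),t-s)$ for some $k$.
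\end{lemma}
\begin{proof}
For a.e.\ $t$, the derivative of $\max p$ equals $\langle\nu,\dot p\rangle$. Since $F$ is symmetric, the quantity
\[\tfrac12\langle\dot p,F^{-1}\dot p\rangle-\tfrac12\langle p,F^{-1}p\rangle+\max p-\langle m^*,p\rangle\]
is conserved; the Hamiltonian structure of potential games was already used in~\cite{HS}. This quantity has a strict local minimum at $Y=0$. So a solution that passes through $Y=0$ vanishes identically.

Let $Y(t_*)\neq0$, and let $J$ be the set of those leaders at time $t_*$ that have the largest derivative. Then $J$ has one or two elements, and shortly after $t_*$ all leaders belong to $J$. If $J=\{j\}$, then $\nu=e^j$ on a right neighborhood of $t_*$. If $J=\{i,j\}$, put $y\triangleq p_j-p_i$. Then $y(t_*)=\dot y(t_*)=0$, and the quantity
\[\tfrac12\dot y^2-\tfrac12y^2+k_{i,j}\max\{y,0\}+k_{j,i}\max\{-y,0\}\]
is conserved on a right neighborhood of $t_*$. Hence $y\equiv0$ there, and $\nu$ is the unique point of the segment $[e^i,e^j]$ for which $\ddot y=0$. In both cases, shortly after $t_*$ the set of leaders equals $J$, and $p$ solves a linear equation with a constant forcing term determined by $J$. The same holds shortly before $t_*$, with the smallest derivative in place of the largest. This proves uniqueness.

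By compactness, a bounded time interval splits into finitely many maximal open intervals on which the set $J$ of leaders is constant, separated by switching times. At the switching time that ends such an interval, $J$ is the set of leaders with the smallest derivative. By maximality, there is another leader $l\notin J$. So, for $j\in J$, this time is a simple zero of $p_l-p_j$.

Fix the direction of time, a finite sequence of sets $J$, and the corresponding pairs $(l,j)$. Regard the equalities $p_l=p_j$ as a system of equations for the switching times, with the initial state as a parameter. Its Jacobian matrix is triangular, and it is invertible when the zeros are simple. By the implicit function theorem, the set of solutions with simple zeros is covered by countably many graphs of smooth functions of the initial state. Substituting these functions into the composition of the linear flows, we get the maps $\Phi_k$.
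\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dichotomy}(i)]
Let $\mathcal Z$ be the union of the two-dimensional subspaces $\{p=0\}$ and $\{p_i=p_j,\ \dot p_i=\dot p_j\}$, $i\neq j$. Call a solution of~\eqref{eq:second} on $[0,T]$ \emph{regular} if it avoids $\mathcal Z$ and has a single leader at the times $0$ and $T$. At each switching of a regular solution, there are exactly two leaders, and their derivatives differ. Therefore all solutions with nearby initial states have the same sequence of leaders and nearby switching times. They satisfy $Y(T)=\Phi_k(Y(0),T)$ with one and the same $k$.

If a nonzero solution is not regular, then, for some $t$, the pair $(Y(t),t)$ lies in $\mathcal Z\times[0,T]$ or in $\{p_i=p_j\}\times\{0,T\}$ with $i\neq j$. These sets are three-dimensional, and $Y(0)=\Phi_k(Y(t),-t)$ for some $k$. Hence the initial states of all solutions that are not regular form a set $\mathcal N$ of measure zero.

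Extend $\sigma^0$ to a $C^1$ function on $\bar m+\Ro$, and put $m(Y)\triangleq m^*+F^{-1}(p-\dot p)$. The boundary conditions of the game read
\[\bigl(m(Y(0)),\ p(T)-\Pi\sigma^0(m(Y(T)))\bigr)=(m_0,\Pi b).\]
Substituting $Y(T)=\Phi_k(Y(0),T)$ into the left-hand side, we obtain $C^1$ maps $\Theta_k$ between four-dimensional spaces. The sets $\Theta_k(\mathcal N)$ have measure zero. By Sard's theorem, so do the sets of critical values of the maps $\Theta_k$.

Let $(m_0,\Pi b)$ lie outside all these sets, and let $m_0\neq m^*$. Then every solution of the boundary value problem is nonzero and regular. By the inverse function theorem, it is isolated. On the other hand, $\mathcal S(m_0)$ is compact. Indeed, its elements are uniformly bounded and uniformly Lipschitz, and the right-hand side of~\eqref{eq:second} is upper semicontinuous with convex compact values. Thus $\mathcal S(m_0)$ is finite.
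\end{proof}

\end{document}
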